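# Geometrically Convergent Distributed Subgradient Algorithm over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce Directed-Distributed Subgradient Localization (D-DSL) for minimizing a sum of $n$ convex functions on $\mathbb R^p$ over a *directed*, time-varying network. Each agent has a private objective and a private constraint set, and the agents have no identifiers. Existing subgradient methods reach an error of $O(1/\sqrt k)$ after $k$ rounds. D-DSL reaches $\exp(-\Omega(k/(pT\ln(2np))))$, where $T$ bounds the flooding and mixing times of the network. It needs no smoothness, strong convexity or error bound, and its messages have a fixed number of bits. A variant with real-valued messages converges geometrically with no global knowledge and no bound on the subgradients. Lower bounds show that neither $p$ nor $T$ can be dropped from the exponent.

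## I. Introduction

This paper studies how fast a network of agents can minimize a sum of nonsmooth convex functions under convex constraints when its links are one-way. Xi and Khan [1] proposed the Directed-Distributed Projected Subgradient (D-DPS) method for this problem, with the rate $O(\ln k/\sqrt k)$; see also [2]. We show that, in every fixed dimension, the same problem can be solved at a geometric rate under weaker assumptions. Earlier work falls into three groups.

**Undirected Graphs:** Projected consensus [3] and dual averaging [4] are the basic methods for constrained problems. The rate $O(1/\sqrt k)$ is now known even for the last local iterate [5]. With many local steps between transmissions, accuracy $\varepsilon$ takes $O(1/\varepsilon)$ rounds and $O(1/\varepsilon^2)$ subgradients [6], [7]. Ref. [8] extends this to time-varying networks with balanced weights. These bounds are optimal among those that do not depend on the dimension.

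**Directed Graphs:** Subgradient-Push [9] solves unconstrained problems, and [10] removes the logarithm from its rate. D-DPS handles a common constraint through surplus consensus [11], with a gain that depends on global properties of the graph. Push-sum dual averaging attains $O(1/\sqrt k)$ with a common constraint, on fixed [12] and time-varying [13] graphs. Ref. [14] obtains sublinear rates with private constraints. Geometric rates, as in [15], rest on smoothness and a form of strong convexity.

**Cutting Planes:** A single agent can reach accuracy $\varepsilon$ with $O(p\ln(1/\varepsilon))$ subgradients [16]. Cutting-plane consensus [17] brings cuts to networks and converges asymptotically. The direct way to obtain a rate is to compute each summed subgradient to accuracy $\varepsilon$, as Tsitsiklis and Luo [18] did for two processors. With consensus iterations this costs order $\ln^2(1/\varepsilon)$ rounds, so the rate is not geometric. Stronger communication primitives avoid the loss. One is exact summation of real numbers along a fixed spanning tree. Another is a coordinator or blackboard serving identified agents [19], [20]; the protocol of [20] for sums makes a number of sequential oracle calls that grows linearly with $n$.

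Our main contribution is a geometric rate for anonymous agents that use only column-stochastic weights on a time-varying directed graph.

1. D-DSL needs $O(pT\ln(2np))$ rounds and $O(p)$ subgradients per agent for each digit of accuracy. Its message length does not depend on the accuracy (Theorem 1).
2. The time $T$ can be exponential in $n$. A variant confines $T$ to an additive term, and needs polynomially many rounds per digit on every uniformly connected graph sequence (Theorem 2).
3. Another variant converges geometrically with no tuning, no bounded domain and no bounded subgradients (Theorem 3). It applies to every instance of the problem in [1] that has a minimizer.
4. On every fixed directed graph, the dependence on the diameter is optimal up to logarithms when the weights are suitably chosen (Theorem 4).

The obstacle is that subgradients jump, so the disagreement between agents does not shrink as the iterates converge. We add to each objective a linear correction, and the corrections sum to zero. We then show that either one agent can make a valid cut alone, or the disagreement is small enough for a fixed number of consensus rounds to yield a cut or certify progress.

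Several ingredients are borrowed. Zero-sum linear corrections appear in smooth optimization [21]. Rounding a cut in the coordinates of the current body is from [19], sum-preserving quantization from [22], and the pairing of averaging with max-consensus from [23]. The gain is at high accuracy: for $k$ up to about $pT$, the dimension-free bounds above remain better.

**Notation:** Vectors are bold and $\|\cdot\|$ is the Euclidean norm. The symbol $\nabla f_i(\mathbf x)$ stands for a subgradient, and $\mathcal P_{\mathcal X}$ for projection onto $\mathcal X$. The closed ball of radius $R$ about the origin is $\mathbb B_R$. A convex body is a compact convex set with nonempty interior. Local arithmetic is exact.

## II. Problem Formulation and Algorithm

In round $k=0,1,\dots$, the agents communicate over a directed graph $\mathcal G_k$. Agent $j$ has weights $b_{ij}^k\ge0$ with $\sum_i b_{ij}^k=1$, which vanish unless $i=j$ or $j$ can send to $i$. For example, it may give equal weights to itself and its out-neighbors, and then it needs only its out-degree. Write $B_k=\{b_{ij}^k\}$ and $\Phi(k,t)=B_{k+t-1}\cdots B_k$. The problem is

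$$\text{P1}:\quad\text{minimize } f(\mathbf x)=\sum_{i=1}^n f_i(\mathbf x),\qquad\text{subject to }\mathbf x\in\mathcal X=\bigcap_{i=1}^n\mathcal X_i .$$

Agent $i$ can evaluate subgradients of $f_i$. It can also test whether $\mathbf c\in\mathcal X_i$ and, if not, find a separating vector such as $\mathbf c-\mathcal P_{\mathcal X_i}[\mathbf c]$.

**Assumption 1.** *There is an integer $T\ge1$ such that, for every $k$:*

*(a) a message held by any agent at the start of round $k$, and relayed by all who have it, reaches every agent within $T$ rounds;*

*(b) any two columns of $\Phi(k,T)$ are at $\ell_1$-distance at most $1$.*

The assumption remains true if $T$ is increased. It holds for a fixed strongly connected graph with fixed positive weights on its edges and self-loops, since the weight matrix is then primitive. With equal weights, it also holds if the union of every $W$ consecutive graphs is strongly connected, since all entries of $\Phi(k,nW)$ are then at least $n^{-nW}$.

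In *max-consensus*, each agent repeatedly sends the largest item it has seen, with vectors ordered lexicographically. By (a), max-consensus finishes in $T$ rounds.

**Assumption 2.** *Each $f_i:\mathbb R^p\to\mathbb R$ is convex and each $\mathcal X_i$ is closed and convex. P1 has a minimizer $\mathbf x^*$, with value $f^*$, and $\mathcal X$ contains a ball of some radius $r>0$.*

The agents need not know $r$. If they share one known constraint set, as in [1], the ball condition is no restriction, because they can work in the affine hull of that set. The next assumption is removed in Theorem 3.

**Assumption 3.** *The agents know $T$, an integer $N\ge n$, and $R,V>0$ such that, for every $i$, $\mathcal X_i\subseteq\mathbb B_R$ and $f_i(\mathbf x)-f_i(\mathbf x')\le V$ for all $\mathbf x,\mathbf x'\in\mathcal X_i$.*

The rates quoted in the abstract and introduction take $N$ to be polynomial in $n$.

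### A. Algorithm: D-DSL

The agents localize the solutions in a convex body $\mathcal K$, which has a center $\mathbf c$ and a symmetric positive definite matrix $H$. A vector $\mathbf q\neq\mathbf 0$ defines the shallow cut

$$\mathcal K(\mathbf q)=\{\mathbf x\in\mathcal K:\langle\mathbf q,H^{-1}(\mathbf x-\mathbf c)\rangle\le\|\mathbf q\|\}$$

and a successor body $\mathcal K^+\supseteq\mathcal K(\mathbf q)$. Either of two classical rules may be used.

- *Centroid rule.* Let $\mathbf c$ and $\Sigma$ be the mean and covariance of the uniform distribution on $\mathcal K$. Put $H=\Sigma^{1/2}/6$, $\mathcal K^+=\mathcal K(\mathbf q)$ and $\kappa=1/5$.
- *Ellipsoid rule.* Write $\mathcal K=\mathbf c+P\,\mathbb B_1$ with $P$ symmetric positive definite. Put $H=P/(2p)$ and $\kappa=1/(8p+8)$. Let $\mathcal K^+$ be the smallest ellipsoid containing $\mathcal K(\mathbf q)$.

The first rule gives the better rate but is expensive to compute. The second needs only operations on $p\times p$ matrices. Set

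$$\rho=12p,\quad M=9N\rho,\quad m=\lceil\log_2(4NM\rho)\rceil,\quad\eta=\frac1{4N^2mT\rho p}.$$

Let $[\mathbf u]$ denote $\mathbf u$ with each coordinate rounded to a nearest multiple of $\eta$. Thus $\|[\mathbf u]-\mathbf u\|\le\eta p$.

Each agent stores $\mathcal K$, a second body $\mathcal Q$, a tolerance $\Delta$, an estimate $\mathbf x_i$ and a correction $\mathbf z_i$. Initially $\mathcal K=\mathcal Q=\mathbb B_R$, $\Delta=V$ and $\mathbf x_i=\mathbf z_i=\mathbf 0$. Time is divided into *stages* of $\tau=(m+1)T$ rounds. In each stage, agent $i$ takes four steps.

**Step 1 (test).** If $\mathbf c\notin\mathcal X_i\cap\mathcal Q$, it finds $\mathbf s\ne\mathbf 0$ with $\langle\mathbf s,\mathbf x-\mathbf c\rangle\le0$ on $\mathcal X_i\cap\mathcal Q$, and makes the *urgent proposal* $H\mathbf s$. Otherwise it computes

$$\mathbf v_i=H(\nabla f_i(\mathbf c)+\mathbf z_i)/\Delta,\tag{1}$$

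and makes the urgent proposal $\mathbf v_i$ if $\|\mathbf v_i\|>2M$. It sets $\mathbf y_i=\mathbf 0$ if it has made a proposal, and $\mathbf y_i=\mathbf v_i$ if not.

**Step 2 (mix).** For $mT$ rounds it sends $[b_{li}^k\mathbf y_i]$ to each out-neighbor $l$ and updates

$$\mathbf y_i\leftarrow\mathbf y_i-\sum_{l\ne i}[b_{li}^k\mathbf y_i]+\sum_{j\ne i}[b_{ij}^k\mathbf y_j].\tag{2}$$

If it has not yet proposed and ends with $\|\mathbf y_i\|>4$, it makes the *ordinary proposal* $\mathbf y_i$.

**Step 3 (select).** Each proposal $\mathbf u$ is encoded as $\mathbf q=[\mathbf u/\|\mathbf u\|]$. The agents run max-consensus on the encoded proposals for $T$ rounds, ranking urgent ones above ordinary ones.

**Step 4 (update).** If there is a winner $\mathbf q$, the agent *cuts*: $\mathcal K\leftarrow\mathcal K^+$. If there is no proposal, it *accepts* the center. Using the subgradient from (1), it sets, in this order,

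$$\mathbf x_i\leftarrow\mathbf c,\quad\mathbf z_i\leftarrow\Delta H^{-1}\mathbf y_i-\nabla f_i(\mathbf c),\quad\mathcal Q\leftarrow\mathcal K,\quad\Delta\leftarrow\Delta/2.\tag{3}$$

We write $\mathbf x_i^k$ for the estimate after $k$ rounds. With equal weights, every transmission is a broadcast.

### B. Preliminaries

We need two standard facts. The first concerns products of the weight matrices.

**Lemma 1.** *Under Assumption 1, any two entries in the same row of $\Phi(k,t)$ differ by at most $2^{-\lfloor t/T\rfloor}$.*

*Proof.* A vector $\mathbf a$ with zero sum is a nonnegative combination of differences $\mathbf e_j-\mathbf e_l$ of coordinate vectors, with total weight $\|\mathbf a\|_1/2$. Hence $\|\Phi(k,T)\mathbf a\|_1\le\|\mathbf a\|_1/2$. Column-stochastic matrices preserve sums and do not increase the $\ell_1$-norm. So $\Phi(k,t)(\mathbf e_j-\mathbf e_l)$ has zero sum and $\ell_1$-norm at most $2\cdot2^{-\lfloor t/T\rfloor}$. Each of its entries is at most half of that in magnitude. ∎

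The second concerns the geometry of the cuts.

**Lemma 2.** *Under either rule:*

*(a) $\|H^{-1}(\mathbf x-\mathbf c)\|\le\rho$ for all $\mathbf x\in\mathcal K$;*

*(b) $\operatorname{vol}\mathcal K^+\le e^{-\kappa}\operatorname{vol}\mathcal K$.*

*Proof.* Consider the centroid rule. A convex body with mean zero and identity covariance lies in $\mathbb B_{p+1}$ [24]. This gives (a), since $6(p+1)\le\rho$.

For $\mathbf x$ uniform on $\mathcal K$, the variable $Z=\langle\mathbf q,H^{-1}(\mathbf x-\mathbf c)\rangle/(6\|\mathbf q\|)$ is log-concave with mean $0$ and variance $1$. Any such variable has density at most $1$ and satisfies $\Pr(Z\ge0)\ge1/e$ [25]. The cut therefore removes a fraction $\Pr(Z>1/6)\ge1/e-1/6>1/5$ of the volume.

For the ellipsoid rule, (a) holds with $2p$ in place of $\rho$. After an affine change of variables, $\mathcal K(\mathbf q)=\{\boldsymbol\zeta\in\mathbb B_1:\zeta_1\le1/(2p)\}$. For $p=1$ the volume ratio is $3/4$. For $p\ge2$, put $\theta=1/(2p+2)$ and $\beta^2=(p^2-\frac14)/(p^2-1)$. The function

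$$\frac{(\zeta_1+\theta)^2}{(1-\theta)^2}+\frac{1-\zeta_1^2}{\beta^2}$$

is convex in $\zeta_1$ and equals $1$ at $\zeta_1=-1$ and at $\zeta_1=1/(2p)$. Hence $\mathcal K(\mathbf q)$ lies in the ellipsoid with center $-\theta\mathbf e_1$ and semi-axes $1-\theta,\beta,\dots,\beta$. Its volume ratio is

$$(1-\theta)\beta^{p-1}\le\exp\Big(-\frac1{2p+2}+\frac3{8p+8}\Big)=e^{-\kappa}.\qquad∎$$

## III. Convergence Analysis

Assumptions 1–3 are in force in Sections III-A to III-C. Define the corrected objectives and the near-optimal sets

$$\phi_i(\mathbf x)=f_i(\mathbf x)+\langle\mathbf z_i,\mathbf x\rangle,\qquad\mathcal S(\delta)=\{\mathbf x\in\mathcal X:f(\mathbf x)\le f^*+\delta\}.$$

We first bound the error of the mixing step. We then show that the agents agree on their estimates, and that their corrected objectives nearly agree on which points are good. It follows that no cut removes a point of $\mathcal S(\Delta)$. Since cuts reduce the volume of $\mathcal K$, the tolerance $\Delta$ must decrease geometrically.

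### A. Convergence of the Mixing Step

**Lemma 3.** *Every message has $O(p\ln(2NTp))$ bits. Suppose a stage has no urgent proposal, and put $\mathbf v=\sum_i\mathbf v_i$. Then there are $\pi_i\in[0,1]$ such that, at the end of Step 2,*

$$\sum_i\mathbf y_i=\mathbf v,\qquad\|\mathbf y_i-\pi_i\mathbf v\|\le1/\rho\quad\text{for all }i.\tag{4}$$

*Proof.* In (2), whatever one agent subtracts is added by another, so the sum is preserved. One round can be written as $\mathbf y_i\leftarrow\sum_jb_{ij}^k\mathbf y_j+\mathbf w_i$, where $\sum_i\|\mathbf w_i\|\le2n^2\eta p$. A column-stochastic matrix does not increase the sum of the norms of the agents' vectors. In this norm, the accumulated rounding error is therefore at most $2n^2\eta p\,mT\le1/(2\rho)$.

In every stage, $\|\mathbf y_i\|\le2M$ at the start of Step 2. Hence $\sum_i\|\mathbf y_i\|\le2NM+1$ throughout that step. Every transmitted coordinate, including those in Step 3, is thus a multiple of $\eta$ of magnitude at most $2NM+2$. This gives the message length.

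Let $\Phi$ be the product of the $mT$ weight matrices of Step 2, and put $\pi_i=\Phi_{i1}$. By Lemma 1,

$$\Big\|\sum_j\Phi_{ij}\mathbf v_j-\pi_i\mathbf v\Big\|\le2^{-m}\cdot2NM\le\frac1{2\rho}.$$

Adding the rounding error gives (4). ∎

### B. Consensus in Estimates

**Lemma 4.** *At the start of every stage, all agents have the same $\mathcal K$, $\mathcal Q$, $\Delta$ and estimate. Moreover $\sum_i\mathbf z_i=\mathbf 0$, so that $\sum_i\phi_i=f$.*

*Proof.* The claims hold initially. By Assumption 1(a), all agents obtain the same outcome in Step 3, so their common variables remain equal. The corrections change only on acceptance. In that case, by (1), (3), (4) and the induction hypothesis, their new sum is $\Delta H^{-1}\mathbf v-\sum_i\nabla f_i(\mathbf c)=\mathbf 0$. ∎

The next lemma is the reason a single agent can cut for the whole network. If one feasible point nearly minimizes every $\phi_i$, then so does every near-optimal point of P1.

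**Lemma 5.** *Let $\sum_i\phi_i=f$ and $\mathbf c\in\mathcal X$. Suppose that $\phi_i\ge\phi_i(\mathbf c)-\gamma$ on $\mathcal K$ for every $i$. Then, for all $i$, all $\mathbf x\in\mathcal S(\delta)\cap\mathcal K$ and all $\mathbf x'\in\mathcal K$,*

$$\phi_i(\mathbf x)-\phi_i(\mathbf x')\le\delta+n\gamma.$$

*Proof.* The $n$ numbers $\phi_j(\mathbf x)-\phi_j(\mathbf c)$ are each at least $-\gamma$. Their sum is $f(\mathbf x)-f(\mathbf c)\le\delta$. So each of them is at most $\delta+(n-1)\gamma$. Now add $\phi_i(\mathbf c)-\phi_i(\mathbf x')\le\gamma$. ∎

### C. Optimality Convergence

**Lemma 6.** *At the start of every stage:*

*(a) $\mathcal S(\Delta)\subseteq\mathcal K\cap\mathcal Q$;*

*(b) $\phi_i(\mathbf x)-\phi_i(\mathbf x')\le M\Delta$ for all $i$, all $\mathbf x\in\mathcal S(\Delta)$ and all $\mathbf x'\in\mathcal X_i\cap\mathcal Q$.*

*If a stage starts with tolerance $\Delta$ and accepts, then $\mathbf c\in\mathcal X$ and*

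$$f(\mathbf c)-f^*\le4n\rho\Delta.\tag{5}$$

*Proof.* Initially, (a) and (b) follow from Assumption 3. Suppose they hold at the start of a stage.

*The stage cuts.* Only $\mathcal K$ changes, so it suffices to show that $\mathcal S(\Delta)\subseteq\mathcal K(\mathbf q)$. Fix $\mathbf x\in\mathcal S(\Delta)$ and put $\boldsymbol\xi=H^{-1}(\mathbf x-\mathbf c)$. By (a) and Lemma 2, $\|\boldsymbol\xi\|\le\rho$. Let $\mathbf u$ be a winning proposal before encoding, made by agent $i$. We claim that

$$\langle\mathbf u,\boldsymbol\xi\rangle\le\|\mathbf u\|/2.\tag{6}$$

(i) If $\mathbf u=H\mathbf s$, then $\langle\mathbf u,\boldsymbol\xi\rangle=\langle\mathbf s,\mathbf x-\mathbf c\rangle\le0$, because $\mathbf x\in\mathcal X_i\cap\mathcal Q$.

(ii) If $\mathbf u=\mathbf v_i$ is urgent, then $\mathbf c\in\mathcal X_i\cap\mathcal Q$. The subgradient inequality and (b) give

$$\langle\mathbf v_i,\boldsymbol\xi\rangle\le\frac{\phi_i(\mathbf x)-\phi_i(\mathbf c)}{\Delta}\le M<\frac{\|\mathbf v_i\|}2.$$

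(iii) If $\mathbf u=\mathbf y_i$ is ordinary, then there was no urgent proposal, so $\mathbf c\in\mathcal X$. By Lemma 4, $\langle\mathbf v,\boldsymbol\xi\rangle\le(f(\mathbf x)-f(\mathbf c))/\Delta\le1$. By (4),

$$\langle\mathbf y_i,\boldsymbol\xi\rangle\le\pi_i+\frac{\|\boldsymbol\xi\|}{\rho}\le2<\frac{\|\mathbf y_i\|}2.$$

This proves (6). The vector $\mathbf q$ is within $\eta p\le1/(4\rho)$ of $\mathbf u/\|\mathbf u\|$. Therefore $\langle\mathbf q,\boldsymbol\xi\rangle\le3/4\le\|\mathbf q\|$, that is, $\mathbf x\in\mathcal K(\mathbf q)$.

*The stage accepts.* There was no proposal, so $\mathbf c\in\mathcal X$ and $\|\mathbf y_i\|\le4$ for all $i$. Property (a) persists because $\mathcal S(\Delta/2)\subseteq\mathcal S(\Delta)\subseteq\mathcal K$.

By (3), the new corrected objective $\phi_i^+$ has the subgradient $\Delta H^{-1}\mathbf y_i$ at $\mathbf c$. Hence, for $\mathbf x\in\mathcal K$,

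$$\phi_i^+(\mathbf x)-\phi_i^+(\mathbf c)\ge\Delta\langle\mathbf y_i,H^{-1}(\mathbf x-\mathbf c)\rangle\ge-4\rho\Delta.\tag{7}$$

Apply Lemma 5 with $\gamma=4\rho\Delta$ and $\delta=\Delta/2$. The resulting bound is $(1+8n\rho)\Delta/2\le M\Delta/2$, which is (b) for the next stage. Summing (7) over $i$ at $\mathbf x=\mathbf x^*$ gives (5). ∎

**Theorem 1.** *Let Assumptions 1–3 hold, and let $t=\lfloor k/\tau\rfloor>(p/\kappa)\ln(nR/r)$. Then the estimates $\mathbf x_i^k$ of D-DSL coincide, belong to $\mathcal X$, and satisfy*

$$f(\mathbf x_i^k)-f^*\le96\,npV\sqrt{\frac{nR}{r}}\;\exp\Big(-\frac{\kappa t}{2p}\Big).\tag{8}$$

*Each agent evaluates at most one subgradient per stage, and each message has $O(p\ln(2NTp))$ bits.*

*Proof.* Suppose that $a$ of the first $t$ stages accept and $t-a$ cut. After these stages, $\Delta=2^{-a}V$. Put $\lambda=2^{-a}/n$. Since $f-f^*\le nV$ on $\mathcal X$, convexity and Lemma 6(a) give

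$$\mathbf x^*+\lambda(\mathcal X-\mathbf x^*)\subseteq\mathcal S(\Delta)\subseteq\mathcal K.$$

So $\mathcal K$ contains a ball of radius $\lambda r$. By Lemma 2(b), $(\lambda r)^p\le e^{-\kappa(t-a)}R^p$. Taking logarithms,

$$\frac{\kappa t}p-\ln\frac{nR}r\le a\Big(\ln2+\frac\kappa p\Big)\le2a\ln2.$$

It follows that $a\ge1$ and $2^{-a}\le\sqrt{nR/r}\,e^{-\kappa t/(2p)}$.

The common estimate is the last accepted center, and its stage started with tolerance $2^{1-a}V$. By Lemma 6, it is feasible and its error is at most $8n\rho V2^{-a}=96npV2^{-a}$. This proves (8). The message length is given by Lemma 3. ∎

### D. Convergence Rate

From now on we use the centroid rule; the ellipsoid rule multiplies the number of stages by $O(p)$. For $0<\varepsilon\le V$, put $\ell=\ln(2npVR/(r\varepsilon))$. By (8), accuracy $\varepsilon$ is reached and maintained after

$$O(p\ell)\ \text{subgradients per agent and}\ O(pT\ell\ln(2Np))\ \text{rounds}.\tag{9}$$

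This bound has two drawbacks, which we treat in turn: $T$ may be very large, and the agents must know it.

**(i) Slowly mixing networks.** Let $D\le T$ be a known positive integer for which Assumption 1(a) holds. If every $W$ consecutive graphs have a strongly connected union, we may take $D\le nW$, even when $T$ is exponential in $n$. The next proof refines classes of indistinguishable agents, an idea from anonymous computing [26]. It recovers exact frequencies by rounding push-sum ratios, as in [27].

**Theorem 2.** *Under Assumptions 1–3, Step 2 can be modified so that accuracy $\varepsilon$ is reached and maintained after $O(nT\ln(2N)+npD\ell)$ rounds. The agents remain anonymous, and the bounds on subgradients and message length are unchanged.*

*Proof.* Replace the iterations (2) by the single update

$$\mathbf y_i\leftarrow\mathbf y_i-[\mathbf y_i]+\frac1n\sum_j[\mathbf y_j].\tag{10}$$

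Since $2\eta p\le1/\rho$, property (4) holds with $\pi_i=1/n$. The proof of (8) uses nothing else about the mixing. So $O(p\ell)$ stages suffice, and it remains to compute the average in (10) exactly.

The agents maintain a partition into numbered classes, which is kept from stage to stage. Each agent knows its own class and the fraction of all agents in every class. Initially there is one class.

In each stage the classes are examined in turn. In $D$ rounds, max-consensus finds the largest and the smallest $[\mathbf y_j]$ in the class. If they are equal, the contribution of the class to the average is known. If not, the holders of the largest value form a new class, its fraction $\omega$ is computed, and both parts are examined again. All agents see the same outcomes, so they follow the same schedule.

To compute $\omega$, members of the new class start from the pair $(1,1)$ and all other agents from $(0,1)$. They run (2) on these pairs. By the argument of Lemma 3, $O(T\ln(2N))$ rounds with $O(\ln(2NT))$-bit messages bring agent $i$ within $1/(5N^2)$ of $\pi_i(n\omega,n)$ in each coordinate.

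Max-consensus then spreads a pair with the largest second coordinate. That coordinate is at least $1$, since the second coordinates sum to $n$. The ratio of the pair is therefore within $2/(5N^2)$ of $\omega$. Distinct fractions with denominators at most $N$ differ by at least $1/N^2$, so $\omega$ is determined.

There are at most $n-1$ splits in the entire run, and each costs $O(T\ln(2N))$ rounds. Apart from the splits, a stage takes at most $(n+1)D$ rounds, including $D$ rounds for Step 3. ∎

**(ii) Unknown parameters.** We now drop Assumption 3, and let each agent also evaluate its own function. The agents try several guesses and compare the results. The comparisons are ordered so that later ones are more accurate.

List the pairs $(2^a,2^b)$, for integers $a,b\ge1$, in order of nondecreasing $a+b$. Call the $j$th pair $(N_j,T_j)$. Time is divided into epochs indexed by $L=2,4,8,\dots$. In epoch $L$ the agents use $R=L$, $V=L^2$ and the sets

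$$\mathcal X_i^L=\{\mathbf x\in\mathcal X_i:\|\mathbf x\|\le L,\ f_i(\mathbf x)\le L\}.$$

A point with $f_i>L$ is separated from this set by a subgradient. If that subgradient is zero, the set is empty and any nonzero vector will do.

Each agent starts the epoch with the *incumbent* $\mathbf 0$. For $j=\lfloor\sqrt L\rfloor,\dots,2,1$, in this order, the agents run a *trial*. It has four parts, each of $L_j=\lfloor L/j^2\rfloor$ rounds.

1. Run D-DSL from the start with $(N_j,T_j)$ and the sets $\mathcal X_i^L$. The resulting estimate is the *challenger*. If the guess is wrong, the agents' variables may differ, but every step is still defined.
2. Run max-consensus on the pair (incumbent, challenger), and adopt the result.
3. Set $d_i=f_i(\text{incumbent})-f_i(\text{challenger})$, and iterate $d_i\leftarrow\sum_lb_{il}^kd_l$.
4. By max-consensus, find $\max_id_i$, $\min_id_i$, and whether each of the two points is *admissible*, meaning that it lies in every $\mathcal X_i^L$. An admissible challenger replaces the incumbent if the incumbent is not admissible or if $\max_id_i+\min_id_i>0$.

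The estimate $\mathbf x_i^k$ is the incumbent at the end of the last completed epoch. Messages consist of $O(p)$ real numbers, and each agent makes $O(1)$ oracle calls per round.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Under Assumptions 1 and 2 alone, for all sufficiently large $k$, these estimates coincide, belong to $\mathcal X$, and satisfy*

$$f(\mathbf x_i^k)-f^*\le\exp\Big(-\frac{c_0\,k}{pT\ln(2np)\ln^4(2nT)}\Big).\tag{11}$$

*Proof.* Choose $J$ with $n\le N_J\le2n$ and $T\le T_J\le2T$. Then $J\le\log_2^2(4nT)$. The stage length for this pair is $\tau_J=O(T\ln(2np))$.

Let $L$ be large. Then $J\le\sqrt L$ and $L_J\ge T$. By continuity of the $f_i$, the set $\bigcap_i\mathcal X_i^L$ contains $\mathbf x^*$ and the ball of Assumption 2. On $\mathcal X_i^L$,

$$f_i(\mathbf 0)-L\|\nabla f_i(\mathbf 0)\|\le f_i\le L,$$

so $V=L^2$ is a valid bound for large $L$. Theorem 1 thus applies in trial $J$. Its challenger is common to all agents, is admissible, and has error at most

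$$E=96npL^2\sqrt{nL/r}\,\exp\big(-\lfloor L_J/\tau_J\rfloor/(10p)\big).$$

Consider a trial $j\le J$. Since $L_j\ge T$, the max-consensus runs in parts 2 and 4 finish. All agents therefore compare the same two points and make the same decision. A point that was common before part 2 is not changed by it. If exactly one of the two points is admissible, that point survives.

Suppose both are admissible, and let $d=f(\text{incumbent})-f(\text{challenger})$. Initially $|d_i|\le L^2$. By Lemma 1, part 3 ends with

$$\sum_id_i=d,\qquad|d_i-\pi_id|\le\sigma:=nL^2\,2^{-\lfloor L_J/T\rfloor},$$

for some $\pi_i\ge0$. The worse point can survive in two ways.

- If $d>0$ and the incumbent stays, then $d/n\le\max_id_i\le-\min_id_i\le\sigma$.
- If $d<0$ and the incumbent is replaced, then $-d/n\le-\min_id_i<\max_id_i\le\sigma$.

In both cases the survivor is worse by at most $n\sigma$. By induction over the trials $J,J-1,\dots,1$, the epoch ends with a common admissible incumbent whose error is at most $E+Jn\sigma$.

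An epoch lasts at most $4L\sum_jj^{-2}<7L$ rounds. So the last epoch completed by round $k$ has $L>k/28$. Finally, $L_J\ge L/(2J^2)$. Substituting these bounds into $E+Jn\sigma$, and absorbing the factors polynomial in $L$ into the exponential, gives (11). ∎

The threshold on $k$ depends on the instance. The exponent in (11) does not depend on the objectives or on the constraint sets.

## IV. Lower Bounds

Minimizing a convex function on $[-1,1]^p$ that is $1$-Lipschitz in the $\ell_\infty$-norm requires $\Omega(p\ln(1/\varepsilon))$ first-order queries in the cube, in the worst case [16], [28]. Give such a function to one agent and the zero function to all others. For $\varepsilon\le1/(2np)$, this shows that the number of subgradients in (9) is optimal up to a constant. On any fixed network, with one query per round, the dependence of the round count on $p$ is optimal up to a factor $\ln(2p)$.

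We next bound the dependence on the network. The proof is a nested resisting-oracle construction in the spirit of [16], [29].

**Theorem 4.** *Fix a strongly connected directed graph of diameter $D\ge1$. Consider a deterministic algorithm in which, in every round, each agent obtains the value and a subgradient of its function at one point and then sends arbitrary messages to its out-neighbors. The agents may know the graph. For all $k,p\ge1$, there is an instance with $1$-Lipschitz convex functions and $\mathcal X_i=\mathbb B_1$ in which some agent has*

$$f(\mathbf x_i^k)-f^*\ge\tfrac1{32}(8D+8)^{-4\lceil k/D\rceil}.$$

*Proof.* Our functions depend on one coordinate only, so we may take $p=1$. Number the agents so that the distance from agent $1$ to agent $2$ is $D$. Put $f_i=0$ for $i>2$.

Say that a convex function $h$ has the *corner* $(a,s,w)$ if

$$h(x)=h(a)+s(x-a)+w|x-a|\quad\text{on }I=(a-w,a+w).$$

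Let $\psi$ be convex with all slopes in $[s-w/4,s+w/4]$, shifted so that $\psi(a)=h(a)+w^2/2$. On $I$,

$$\tfrac12w^2-\tfrac54w|x-a|\le\psi(x)-h(x)\le\tfrac12w^2-\tfrac34w|x-a|.$$

Replace $h$ by $\max(h,\psi)$ on $I$. The result is unchanged for $|x-a|\ge2w/3$, so it is convex. It equals $\psi$ for $|x-a|\le w/4$. We call this *grafting* $\psi$ onto $h$. Grafting preserves the answers to all queries outside $I$.

We maintain the following invariant: one of $f_1,f_2$ has a corner $(a,s,w)$, the other has the corner $(a,-s,w)$, and neither has been queried in $I$. We start from $f_1=f_2=|x|$ and $(a,s,w)=(0,0,1)$.

Define a *move* for either agent as follows, writing its corner as $(a,s,w)$. Put

$$w'=\frac{w}{8D+8},\qquad a_l=a+2lw',\qquad s_l=s+2lw',\qquad 0\le l\le D.$$

Graft onto its function the piecewise linear function whose only kinks are the corners $(a_l,s_l,w')$. This is allowed, and it produces all of these corners, because $(2D+1)w'<w/4$. Answer the agent's next $D$ queries. The $D+1$ corner intervals are disjoint, so one of them, say the $l$th, receives no query. Graft onto the other agent's function a function with the single corner $(a_l,-s_l,w')$. The invariant now holds with $w'$ in place of $w$.

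Divide time into blocks of $D$ rounds. Within a block, the queries of agent $2$ cannot depend on the answers that agent $1$ receives in that block. We may therefore make a move for agent $2$ first and then a move for agent $1$. After $\lceil k/D\rceil$ blocks, $w=(8D+8)^{-2\lceil k/D\rceil}$ and the estimate $x_1^k$ is determined.

Choose $a'\in\{a-w/8,a+w/8\}$ with $|x_1^k-a'|\ge w/8$. Graft the corners $(a',s,w/8)$ and $(a',-s,w/8)$ onto the respective functions. Then

$$f(x)=f(a')+\tfrac w4|x-a'|\quad\text{for }|x-a'|\le w/8.$$

Thus $a'\in(-1,1)$ is the minimizer, and convexity gives $f(x_1^k)-f^*\ge w^2/32$. Both functions are convex and equal $|x|$ outside $(-1,1)$, so they are $1$-Lipschitz. ∎

As $\varepsilon\to0$, every such algorithm therefore needs $\Omega(D\ln(1/\varepsilon)/\ln(2D))$ rounds. Conversely, choose a root that keeps all its weight, and let every other agent place all its weight on the next node of a shortest path to the root. Assumption 1 then holds with $T=D$. For fixed $p$ and $N=n$, the bound (9) is thus within a factor $O(\ln(2n)\ln(2D))$ of optimal on every strongly connected directed graph.

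## V. Conclusions

We have shown that constrained nonsmooth convex problems over directed, time-varying graphs can be solved at a geometric rate by anonymous agents. D-DSL uses zero-sum linear corrections so that a fixed amount of communication suffices for each cut, however high the accuracy. The rate remains geometric when the agents know nothing about the network or the scale of the problem. Our lower bounds match the dependence on the dimension and on the network separately, up to logarithms. We have not proved that the product $pT$ is necessary.

## References

[1] C. Xi and U. A. Khan, "Distributed subgradient projection algorithm over directed graphs," arXiv:1602.00653.

[2] R. Xin, C. Xi, and U. A. Khan, "Distributed subgradient projection algorithm over directed graphs: Alternate proof," arXiv:1706.07707.

[3] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, 2010.

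[4] J. Duchi, A. Agarwal, and M. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," arXiv:1005.2012.

[5] H. Wu, C. Yin, Y. Dai, and L. Wang, "Optimal last-iterate rates for the projected decentralized stochastic subgradient method," arXiv:2611.11992.

[6] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," arXiv:1701.03961.

[7] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," arXiv:1806.00291.

[8] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, "Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks," arXiv:2405.18031.

[9] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," arXiv:1303.2289.

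[10] Y. Lin and J. Liu, "Subgradient-push is of the optimal convergence rate," arXiv:2203.16623.

[11] K. Cai and H. Ishii, "Average consensus on general strongly connected digraphs," *Automatica*, 2012.

[12] K. Tsianos, S. Lawlor, and M. Rabbat, "Push-sum distributed dual averaging for convex optimization," *Proc. IEEE CDC*, 2012.

[13] S. Liang, L. Y. Wang, and G. Yin, "Dual averaging push for distributed convex optimization over time-varying directed graph," *IEEE Trans. Autom. Control*, 2020.

[14] V. S. Mai and E. H. Abed, "Distributed optimization over directed graphs with row stochasticity and constraint regularity," arXiv:1806.07081.

[15] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," arXiv:1607.03218.

[16] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

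[17] M. Bürger, G. Notarstefano, and F. Allgöwer, "A polyhedral approximation framework for convex and robust distributed optimization," arXiv:1303.6092.

[18] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[19] S. Vempala, R. Wang, and D. Woodruff, "The communication complexity of optimization," arXiv:1906.05832.

[20] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," arXiv:2403.19146.

[21] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," *Proc. ICML*, 2014.

[22] P. Frasca, R. Carli, F. Fagnani, and S. Zampieri, "Average consensus on networks with quantized communication," *Int. J. Robust Nonlinear Control*, 2009.

[23] V. Yadav and M. V. Salapaka, "Distributed protocol for determining when averaging consensus is reached," *Proc. Allerton Conf.*, 2007.

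[24] R. Kannan, L. Lovász, and M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma," *Discrete Comput. Geom.*, 1995.

[25] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, 2007.

[26] G. A. Di Luna and G. Viglietta, "Computing in anonymous dynamic networks is linear," *Proc. IEEE FOCS*, 2022.

[27] B. Charron-Bost and P. Lambein-Monette, "Know your audience," preprint, 2023.

[28] G. Braun, C. Guzmán, and S. Pokutta, "Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory," *IEEE Trans. Inf. Theory*, 2017.

[29] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," *Proc. ACM PODS*, 2019.
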